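# The Round–Error Trade-Off in Distributed Sparse Classification of Nearly Separable Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed support vector machines are often found to match the centralized classifier after a few rounds of communication. We show that, for separable classes, this can fail for every method. Let $N=mn$ samples be stored on $m$ machines, with standard Gaussian features in dimension $p$ and labels from a $q$-sparse probit model with noise level at most $\sigma\in[0,1]$. We assume that $q$ is large, $p\ge q^2$, $n\ge q$ and $N\le p^q$. Each worker may send $B$ bits, enough for one rounded gradient per round. If $m^3(1+B/p)\le q$, the minimax error after $T$ rounds is, up to logarithmic factors,
$$\sqrt{\sigma q/N}+(q/N)\,m^{2^{-T}}.$$
The lower bound holds for arbitrary protocols, with unlimited computation and reuse of data. A method based on unsmoothed subgradients gives the upper bound. When $\sigma=0$, $p$ and $N$ are polynomial in $q$, and $B$ is $p$ times a polylogarithmic factor, the centralized rate takes $(1+o(1))\log_2\log m$ rounds for $m=q^\gamma$ with $0<\gamma<1$, but only a bounded number of rounds for $\gamma>1$.

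**Keywords:** distributed learning; support vector machine; round complexity; minimax lower bound; Fisher information

**MSC:** 62H30; 62C20; 68W15

## 1. Introduction

The support vector machine (SVM) began as a method for classes that a hyperplane separates exactly or almost exactly [1]. This is also the setting in which more data help most. With separable classes, the error of a good linear classifier decreases like $1/N$ instead of $1/\sqrt N$, so pooling $m$ machines can gain a factor $m$ instead of $\sqrt m$.

When the data cannot be pooled, one wants to know how many rounds of communication recover this gain. Lian and Fan [2] averaged debiased sparse SVMs in a single round. Jordan et al. [3] and Wang et al. [4] corrected a local loss by a global gradient, which can be repeated. Smoothed methods for SVMs and quantile regression were developed in [5–7]. Zhou and Shen [8] applied the gradient correction directly to the sparse hinge loss, and observed centralized accuracy within a few rounds on Gaussian probit data. These analyses assume a population loss with non-degenerate curvature at its minimizer. For separable Gaussian data, the population hinge loss has no minimizer.

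The centralized low-noise problem is well understood. Hsu and Mazumdar [9] described how the sample complexity of logistic regression depends on the noise level. Matsumoto and Mazumdar [10,11] proved that binary iterative hard thresholding (BIHT) [12] reaches the optimal error $\epsilon$, up to logarithms, and that its $t$th iterate has error $O(\epsilon^{1-2^{-t}})$. This is a guarantee for one algorithm, and it leaves open whether better messages could replace the iterations.

Known communication lower bounds do not settle this question. Those of [13–15] count bits and not rounds. Acharya et al. [16] and Dagan and Feldman [17] separated interactive from non-interactive protocols. The multi-round bounds of Arjevani and Shamir [18] use worst-case local losses and a restricted class of algorithms. A doubly logarithmic number of passes arises in exact median selection from a random stream [19], but that task demands far more than statistical accuracy.

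In this paper, we determine the minimax error of the sparse Gaussian probit model for every number of rounds, up to logarithmic factors, when $m^3(1+B/p)\le q$ and the size conditions (A2) below hold. The main contribution is the lower bound. It shows that on separable data a round can do essentially no better than take the square root of the ratio between the current and centralized errors. To our knowledge, no earlier lower bound excluded even a one-round protocol with gradient-sized messages in this model. The proof integrates by parts in the unknown parameter, which bounds the Fisher information after $t$ rounds by that after $t-1$ rounds.

Section 2 defines the model and the protocols. Section 3 proves the upper and lower bounds. Section 4 derives the required number of rounds, and Section 5 concludes.

## 2. Problem Formulation

Each of $m$ machines holds $n$ independent samples, and $N=mn$. We write $\mathcal D_i$ for the data of machine $i$. Machine 1 is the master and the others are workers. We make two assumptions.

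(**A1**) $\mathbf x\sim N(0,I_p)$ and $y=\operatorname{sgn}(\mathbf x^{\rm T}\theta+\sigma'\xi)$, where $\xi\sim N(0,1)$ is independent of $\mathbf x$. The unknown parameters satisfy $\|\theta\|=1$, $\|\theta\|_0\le q$ and $0\le\sigma'\le\sigma$, where $\sigma\le1$.

(**A2**) $p\ge q^2$, $n\ge q$, $N\le p^q$, and $q$ exceeds a sufficiently large absolute constant.

**Remark 1.** *(A1) is the probit model of the simulations in [8], with identity covariance and a free noise level. The case $\sigma=0$ is exactly separable. In that case the misclassification probability of a unit vector $\widehat\theta$ is of the same order as $\|\widehat\theta-\theta\|$.*

In each round of a *protocol*, the master sends the workers anything it likes, and the workers reply simultaneously. A reply may be any function of the worker's data and of everything it has received. The replies have prescribed lengths, totalling at most $B$ bits per worker. After $T\ge1$ rounds, the master computes $\widehat\theta$ from its own data and the replies. Randomization is allowed. The algorithm of [8], with rounded gradients, is such a protocol. The minimax risk is
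$$\mathcal R_T(B,\sigma)=\inf_{\text{protocols}}\ \sup_{\theta,\sigma'}\ E\|\widehat\theta-\theta\|.$$

Throughout,
$$\Delta=\frac{q\log p}{N},\qquad b=1+\frac Bp,\qquad L=\log q .$$
We call $\sqrt{\sigma\Delta}+\Delta$ the *centralized rate*. The letters $c,C$ denote positive absolute constants, $\circ$ is the entrywise product, and $|Y|_\alpha=(E|Y|^\alpha)^{1/\alpha}$.

## 3. Distributed Learning for a Sparse Linear Classifier

At $\beta=Ru$, a negative subgradient of the hinge loss is $y\mathbf x\,I\{y\mathbf x^{\rm T}u\le1/R\}$. As $R\to\infty$, it tends almost surely to $\frac12(y-\operatorname{sgn}(\mathbf x^{\rm T}u))\mathbf x$. For a unit vector $u$, put
$$Q(u;\mathbf x,y)=\sqrt{2/\pi}\,u+\big(y-\operatorname{sgn}(\mathbf x^{\rm T}u)\big)\mathbf x .$$
Let $\mathcal P(v)$ keep the $q$ largest entries of $v$ in absolute value and normalize the result, with $\mathcal P(0)=e_1$.

A *run of length $T$* on $n'$ samples uses disjoint folds of sizes $\lfloor2^{t-T-1}n'\rfloor$, $t=1,\dots,T$. The iterate $\theta^{(t)}$ is $\mathcal P$ applied to the average of $Q(\theta^{(t-1)};\mathbf x,y)$ over fold $t$, an empty average being zero. This is normalized BIHT [10–12] with sample splitting.

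---
**Algorithm 1:** Distributed subgradient thresholding.

1. Each machine forms three disjoint parts of size $\lfloor n/3\rfloor$. The third is used only in Section 4.
2. On its first part, each machine computes a local estimate by a run of length $\lceil\log_2\log_2n\rceil$ started at $e_1$.
3. The machines perform a run of length $T$ on the union of their second parts. In round $t$, each worker sends the sum of its terms in fold $t$, rounded to multiples of $1/m$ and truncated at $\pm3N^2p$. In round 1, each machine uses its own local estimate as $\theta^{(0)}$.

**Output:** $\theta^{(T)}$.

---

### 3.1. An Upper Bound for Every Number of Rounds

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 uses at most $Cp\log(Np)$ bits per worker per round, and*
$$E\|\theta^{(T)}-\theta\|\le C\big(\sqrt{\sigma\Delta}+\Delta\,m^{2^{-T}}\big).$$

**Remark 2.** *The square-root recursion behind Theorem 1 is due to [10,11], and the first round follows the debias-and-average idea used in [2]. We include a proof to obtain the exact dependence on $m$.*

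**Proof of Theorem 1.** **Step 1.** Consider a run on $n'$ samples, and let $\delta=q\log p/n'$. Suppose that all starting vectors have error at most $C_0(\sigma+\mu\delta)$, where $\mu\ge1$. We claim that, on the events of Proposition 1 below,
$$\|\theta^{(t)}-\theta\|\le C_1\,2^{T-t}\big(\sqrt{\sigma\delta}+\delta\mu^{2^{-t}}\big),\qquad 1\le t\le T, \tag{1}$$
where $C_1$ depends only on $C_0$. This is trivial if fold $t$ is empty. Otherwise the fold has at least $2^{t-T-2}n'$ samples. By induction, the preceding error $r$ satisfies $r+\sigma\le6C_12^{T-t}(\sigma+\delta\mu^{2^{1-t}})$. Proposition 1 then gives (1) with $C\sqrt{C_1}$ in place of $C_1$, which suffices for large $C_1$.

**Step 2.** By (1) with $\mu=n$, every local estimate has error at most $C(\sigma+m\Delta)$. Now apply (1) to the joint run, with $\mu=m$ and without truncation. There are at most $N$ nonempty folds in all, so the failure probability is at most $Np^{-4q}\le N^{-3}$. Truncation is inactive unless some feature exceeds $Np$ in absolute value, which also has probability at most $N^{-3}$. Since the loss is at most 2, the theorem follows. □

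**Proposition 1.** *Let $u_1,\dots,u_{n'}$ be fixed unit vectors within distance $r$ of $\theta$, and let $\delta=q\log p/n'$. With probability at least $1-p^{-4q}$, every $v$ within sup-norm distance $1/n'$ of the average of the $Q(u_i;\mathbf x_i,y_i)$ satisfies*
$$\|\mathcal P(v)-\theta\|\le C\big(\sqrt{(r+\sigma)\delta}+\delta\big).$$

**Proof of Proposition 1.** Every summand has mean $a\theta$, where $a=\sqrt{2/(\pi(1+\sigma'^2))}\ge1/2$. Project $(\mathbf x,\xi)$ onto a plane containing $(\theta,\sigma')$ and $(u_i,0)$. The event $y\ne\operatorname{sgn}(\mathbf x^{\rm T}u_i)$ depends only on the direction of this projection and has probability at most $C(r+\sigma)$. It is independent of the length of the projection and of the orthogonal component. Hence, for every unit vector $u$ and integer $j\ge2$,
$$E\big|(y-\operatorname{sgn}(\mathbf x^{\rm T}u_i))\,\mathbf x^{\rm T}u\big|^j\le C^jj!\,(r+\sigma).$$
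Apply Bernstein's inequality on $1/2$-nets of the unit spheres of all $2q$-dimensional coordinate subspaces, which have at most $(5p)^{2q}$ points in total. With the stated probability,
$$\max_{|I|\le2q}\|(v-a\theta)_I\|\le C\big(\sqrt{(r+\sigma)\delta}+\delta\big).$$
The thresholded vector is within twice this maximum of $a\theta$, and normalization costs a further factor of at most $2/a$. □

### 3.2. A Lower Bound for All Protocols

Our main result is the following.

**Theorem 2.** *Assume (A1) and (A2), and let $M=\min\{m,\sqrt{q/(bm)}\}$. For all $T\ge1$, $B\ge0$ and $\sigma\in[0,1]$,*
$$\mathcal R_T(B,\sigma)\ge c\left(\sqrt{\frac{\sigma q}{N}}+\frac{q}{N\log^5q}\,M^{2^{-T}}\right).$$

**Remark 3.** *If $bm^3\le q$, then $M=m$. Provided $B\ge CTp\log(Np)$, Theorems 1 and 2 then match up to logarithmic factors. The intuition is that only samples close to the true boundary carry fine information. A worker that knows the boundary to accuracy $\rho$ cannot tell which samples in a band of width $\rho$ these are, and it lacks the bits to send them all.*

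We use three standard results.

- **Van Trees inequality** [20]. Let $w$ have density $f_\tau(w)=\tau^{-1}\cos^2(\pi w/(2\tau))$ on $[-\tau,\tau]$. In a regular model with Fisher information $I(w)$, every estimator satisfies $E(\widehat w-w)^2\ge(EI(w)+\pi^2/\tau^2)^{-1}$.
- **Gaussian singular values** [21]. For $k\le d$, the singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt k+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.
- **Matrix Chernoff inequality** [22]. If independent $d\times d$ matrices satisfy $0\preceq\Lambda_i\preceq RI$ and $\sum E\Lambda_i\preceq\mu I$, then $P(\|\sum\Lambda_i\|\ge e^2\mu)\le de^{-\mu/R}$.

Set
$$k=\lceil q/L\rceil,\quad d=5k,\quad h=\frac{k}{2n},\quad \nu=\frac1{mL^2},\quad \eta=\frac1{mL^3},\quad r_t=\eta M^{2^{-t}},\quad \tau_t=\frac{r_t}{\sqrt d},$$
and $\sigma_0=h\nu=k/(2NL^2)$. The main case is
$$M^{2^{-T}}\ge L^3. \tag{2}$$
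It implies $m\le q$, $T\le\log_2L$ and, for $1\le t\le T$,
$$\begin{gathered}r_t^2=\eta r_{t-1},\qquad r_{t-1}\ge L^3r_t\ge L^3/m=L^5\nu,\\ r_0\le L^{-3},\qquad r_1^2\le\nu/L^4,\qquad k\nu\ge bM^2/L^3\ge L^9,\qquad\tau_1\le\nu.\end{gathered} \tag{3}$$

Under (2), define a *reduced model* as follows. Let $J$ be a disjoint union of index sets $J_0,\dots,J_T$, each of size $d$. Draw independent coefficients $w_j\sim f_{\tau_t}$ for $j\in J_t$, and an independent uniform injection $S:J\to\{2,\dots,p\}$. Each machine receives $k$ samples with $p$ independent features. The first feature $z$ is $N(0,h^{-2})$ conditioned on $[-1,1]$, so its density is at most 1. The other features are standard normal. Writing $x_{lj}$ for feature $S(j)$ of sample $l$, the labels are
$$y_l=\operatorname{sgn}(u_l+\nu\xi_l),\qquad u_l=z_l+\sum_{j\in J}w_jx_{lj}.$$

Fix a deterministic protocol for this model. Let $\Pi_t$ consist of $\mathcal D_1$ and all replies up to round $t$. We may assume that the master broadcasts all of $\Pi_t$. Let $\mathcal A_i^t$ be the set of values of $\mathcal D_i$ on which worker $i$ would give its recorded replies to the recorded history. Write $P_w$ for the law of one machine's data given $(w,S)$, or its density, and define
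$$Z_i=\nabla_w\log P_w(\mathcal D_i),\qquad g_i^t=\nabla_w\log P_w(\mathcal A_i^t)=E[Z_i\mid w,S,\Pi_t],\qquad s^t=\sum_{i\ge2}g_i^t .$$
Given $(w,S,\Pi_t)$, the workers' data are conditioned on a product set, so they remain independent. Thus $E[g^t_{ij}g^t_{i'j}\mid w,S]=E[Z_{ij}Z_{i'j}\mid w,S]=0$ for $i\ne i'$. As in [15], the Fisher information of the replies is therefore additive:
$$I_j^t:=E(s_j^t)^2=\sum_{i\ge2}E(g_{ij}^t)^2. \tag{4}$$
The same identity holds conditionally on $(w,S)$.

**Proof of Theorem 2.** We use Propositions 2 and 3 and Lemma 1, which are proved below.

**Step 1.** Suppose that a prior satisfies $\theta_1\ge1/2$, and that a subvector $v$ of $\theta/\theta_1$ lies in a fixed cube of half-diagonal $\varepsilon\le1$. Let $\widehat v$ be the corresponding subvector of $\widehat\theta/\widehat\theta_1$, projected onto the cube (any point of the cube if $\widehat\theta_1=0$). Treating separately the cases $\|\widehat\theta-\theta\|\le1/4$ and $\|\widehat\theta-\theta\|>1/4$ gives
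$$\|\widehat v-v\|\le\min\{C\|\widehat\theta-\theta\|,\,2\varepsilon\}.$$
To prove $\mathcal R_T\ge c\varepsilon$, it is therefore enough to prove $E\|\widehat v-v\|^2\ge c\varepsilon^2$. Since this loss is at most $4\varepsilon^2$, we may change the law of the data by $o(1)$ in total variation.

**Step 2.** Let $y=\operatorname{sgn}(\mathbf x^{\rm T}\beta+\sigma_*\xi)$ with $\beta=(1,v,0)$, where $v$ has $k'$ independent entries with density $f_\tau$ and $\tau^2=\sigma_*/N$. Integrating over the first feature shows that the pooled Fisher information for each entry is at most $CN/\sigma_*$. The van Trees inequality gives $E\|\widehat v-v\|^2\ge ck'\tau^2$.

For $\sigma>0$, the choice $(k',\sigma_*)=(q-1,\sigma)$ yields $\mathcal R_T\ge c\sqrt{\sigma q/N}$. The choice $(k',\sigma_*)=(k,\sigma_0)$, together with Proposition 2(a), yields $\mathcal R_T\ge cq/(NL^2)$ for every $\sigma\ge0$. This proves the theorem when (2) fails.

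**Step 3.** Assume (2). Let $\beta=e_1+h\sum_jw_je_{S(j)}$, take $\omega$ from Proposition 2(a), and put $\theta=(\beta+\omega)/\|\beta+\omega\|$ and $\sigma'=0$. This prior satisfies (A1), because $1+(T+1)d+k\le q$.

By Proposition 2, any protocol can be simulated in the reduced model with total variation error $o(1)$. Fix the randomness of the protocol and of the simulation. For $j\in J_T$, Lemma 1 and Proposition 3 bound the average Fisher information of $\Pi_T$, given $S$ and the other coefficients, by
$$EZ_{1j}^2+I_j^T\le2\tau_T^{-2}.$$
By the van Trees inequality, every estimator of $w_{J_T}$ has mean squared error at least $r_T^2/12$. Step 1 with $v=hw_{J_T}$ gives
$$\mathcal R_T\ge c\,h\,r_T\ge\frac{c\,q\,M^{2^{-T}}}{NL^4}.$$
Together with Step 2, this proves the theorem. □

The first ingredient shows that small hidden coefficients imitate label noise, and that samples far from the boundary can be discarded.

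**Proposition 2.** *The following hold uniformly as $q\to\infty$.*

*(a) Let $\beta_1=1$, and let $\beta$ be supported in a set of at most $q$ coordinates. Let $\omega$ equal $\sigma_0/\sqrt k$ on $k$ uniformly chosen coordinates outside this set, and zero elsewhere. Then the laws of $N$ samples from*
$$y=\operatorname{sgn}(\mathbf x^{\rm T}(\beta+\omega))\qquad\text{and from}\qquad y=\operatorname{sgn}(\mathbf x^{\rm T}\beta+\sigma_0\xi)$$
*differ by $o(1)$ in total variation. Here all samples share one $\omega$.*

*(b) Assume (2), and let $\beta=e_1+h\sum_jw_je_{S(j)}$. Without communication or knowledge of $(w,S)$, the machines can transform reduced data into $n$ samples each, with joint law within $o(1)$ of the second law in (a).*

**Proof of Proposition 2.** (a) The variable $a=\mathbf x^{\rm T}\beta/\sigma_0$ has density at most $\sigma_0/2$. In both models, replace $y$ by $\operatorname{sgn}a$ whenever $|a|>L$. This changes some label with probability at most $N\sigma_0e^{-L^2/2}=o(1)$.

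For fixed $\omega$, the one-sample likelihood ratio $\mathcal L_\omega$ of the modified models equals 1 if $|a|>L$. Otherwise it equals $I\{y(a+\mathbf x^{\rm T}\omega/\sigma_0)>0\}/\Phi(ya)$. Let the supports of $\omega$ and an independent copy $\omega'$ share $O$ coordinates. For $|a|\le L$, under the second model,
$$E[\mathcal L_\omega\mathcal L_{\omega'}\mid a,\omega,\omega']=1+\operatorname{Corr}\big(I\{\xi>-a\},I\{\xi'>-a\}\big)\le1+O/k .$$
Here $\xi,\xi'$ are standard normal with correlation $O/k$, and the inequality follows from the Hermite expansion. We have $P(|a|\le L)\le\sigma_0L$, and the hypergeometric moment generating function is at most the binomial one. The chi-square divergence is therefore at most
$$E\exp(N\sigma_0LO/k)-1=Ee^{O/(2L)}-1\le\exp\Big\{\frac{k^2}{L(p-q)}\Big\}-1=o(1).$$

(b) Each machine draws $n$ standard Gaussian vectors. It keeps those with $|x_1|>h$ and labels them $\operatorname{sgn}x_1$. It replaces each of the others by one of its reduced samples, with the first feature multiplied by $h$.

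The expected number of replacements is at most $0.4k$, so a machine runs out with probability at most $e^{-ck}$. Since $\|w\|^2+\nu^2\le L^{-2}$, a given draw is kept and has a different label under the target law with probability at most $he^{-L^2/2}$. The total error is at most $me^{-ck}+mke^{-L^2/2}=o(1)$. □

For the rest of this section we assume (2). For one machine and one index $j$, let $X_j=(x_{lj})_{l\le k}$. Let $\psi_l$ and $\psi_l'$ be the first two derivatives of $u\mapsto\log\Phi(y_lu/\nu)$ at $u_l$, so that the score is $Z=\sum_lx_{lj}\psi_l$. Put
$$\Xi=1+\max_l(|\xi_l|+|x_{lj}|),\qquad\kappa_l=\min\{1,e^{\Xi-|u_l|/\nu}\},\qquad K=\sum_l\kappa_l .$$

**Lemma 1.** *We have $|\psi_l|\le C\Xi\kappa_l/\nu$, and $|\partial_u^2\log\Phi(y_lu/\nu)|\le C\kappa_l/\nu^2$ whenever $|u-u_l|\le\nu\Xi$. For $\alpha$ at most a fixed multiple of $L$, conditionally on any $(w,S)$,*
$$|\Xi|_\alpha\le C\sqrt L,\qquad|K|_\alpha\le C\sqrt L\,k\nu,\qquad|Z|_\alpha\le1/\tau_1 .$$

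**Proof of Lemma 1.** The function $\lambda=\Phi'/\Phi$ satisfies $\lambda(v)\le1+|v|$ and $|\lambda'(v)|\le1$ everywhere, and $\lambda(v)+|\lambda'(v)|\le Ce^{-v}$ for $v\ge0$. If $|u_l|>\nu\Xi$, then $y_lu_l=|u_l|$. These facts give the pointwise bounds.

The bound on $\Xi$ is the usual Gaussian maximal inequality. Given the Gaussian features and the $\xi_l$, the $\kappa_l\in[0,1]$ are independent with means at most $4\nu\Xi$. Hence $|K|_\alpha\le C(k\nu|\Xi|_\alpha+\alpha)$. Finally, $Z$ is a sum of independent centered terms. The Marcinkiewicz–Zygmund inequality and (3) give
$$|Z|_\alpha\le C\sqrt L\,\big|\Xi^2\sqrt K\big|_\alpha/\nu\le CL^{7/4}\sqrt{k/\nu}\le CL^{-1/4}/\tau_1 .\qquad\square$$

**Proposition 3.** *For $0\le t\le T$ and $j\in J_t\cup\dots\cup J_T$, we have $I_j^t\le\tau_t^{-2}$.*

**Proof of Proposition 3.** We use induction, starting from $I_j^0=0$. Fix $1\le t\le t'\le T$, and write $A=J_{t-1}$ and $\rho=r_{t-1}$. By exchangeability, $I_j^t$ is the same for all $j\in J_{t'}$, so we may average over these $j$. We call a quantity *negligible* if it is smaller than every fixed power of $1/q$.

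**Step 1.** Fix a worker $i$ and an index $j\in J_{t'}$, and omit $i$ from the notation for its data. Let $\Pi'$ consist of $\Pi_{t-1}$ and this worker's reply in round $t$. Let $\mathcal F$ be generated by $w,S,\Pi',y,z$ and the columns $X_{j'}$ with $j'\in J\setminus\{j\}$. Put $G=E[Z\mid\mathcal F]$. The set $\mathcal A_i^t$ is determined by $\Pi'$, so $g_{ij}^t=E[G\mid w,S,\Pi']$ and
$$E(g_{ij}^t)^2\le EG^2. \tag{5}$$

Given $S$, the density of $(w,\Pi',y,z,X_J)$, with the feature laws absorbed into the reference measure, is
$$f(w)\,P_w(\mathcal D_1)\prod_{i'\ne1,i}P_w(\mathcal A_{i'}^{t-1})\ \prod_{l\le k}\Phi(y_lu_l/\nu)\ \varrho(y,z,X_J;\Pi'). \tag{6}$$
Here $f$ is the prior density, and $\varrho$ is the probability, over the unused columns, that $\mathcal D_i\in\mathcal A_i^t$. The function $\varrho$ does not depend on $w$.

Let $u^0=u-w_jX_j$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Given $\mathcal F$, the law of $X_j$ is proportional to
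$$\varrho\,\prod_l\Phi\big(y_l(u^0_l+w_jx_{lj})/\nu\big)\,\gamma(dX_j).$$
Thus $G$ depends on $w_A$ only through $u^0$. Its gradient $\Gamma$ with respect to $u^0$ is
$$\Gamma_l=E\big[x_{lj}\psi_l'+(Z-G)(\psi_l-\psi_l^0)\mid\mathcal F\big]. \tag{7}$$
Here $\psi_l^0$ is $\psi_l$ evaluated at $u_l^0$. It may be subtracted because it is $\mathcal F$-measurable.

**Step 2.** Let $P$ be the projection of $\mathbb R^A$ onto the orthogonal complement of the master's $k$ rows, restricted to $A$. Its rank is $4k$. Put
$$X^\dagger=PX_A^{\rm T}(X_APX_A^{\rm T})^{-1}.$$
Then $X_AX^\dagger=I_k$, and the range of $X^\dagger$ is orthogonal to the master's score $Z_{1,A}$. In words, moving $w_A$ along column $l$ of $X^\dagger$ changes $u_l$ and no other margin on these two machines. The event
$$\mathcal E=\{\|X^\dagger\|^2\le4/k,\ \|X_{J_{t'}}\|^2\le16k\}$$
depends only on the features and fails with probability at most $4e^{-k/8}$.

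Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$v_l=z_l+\sum_{j'\in J_0\cup\dots\cup J_{t-1}}w_{j'}x_{lj'},\qquad\chi_l=\chi(v_l/\rho),\qquad\chi_l'=\chi'(v_l/\rho)/\rho,$$
$$U=I_{\mathcal E}\,X^\dagger(\chi\circ X_j),\qquad V=\nabla_A\log f+s_A^{t-1},\qquad V_i=V-g_{i,A}^{t-1}.$$
Multiply (6) by $GU$. The result is a $C^1$ vector field in $w_A$ that vanishes on the boundary of the prior cube, so its divergence integrates to zero. Integrating also over the other variables gives
$$E\Big[G\,I_{\mathcal E}\sum_lx_{lj}(\chi_l\psi_l+\chi_l')\Big]+E[G\,U^{\rm T}V_i]+H_{ij}=0,\qquad H_{ij}=E\big[I_{\mathcal E}(\chi\circ\Gamma)^{\rm T}X_j\big].$$
The estimates below show that each term is integrable. Substituting this identity into $EG^2=E[GZ]$ and using $2GY\le G^2+Y^2$, we obtain
$$EG^2\le4E\Big[Z^2I_{\mathcal E^c}+\Big(\sum_l(1-\chi_l)x_{lj}\psi_l\Big)^2+\Big(\sum_l\chi_l'x_{lj}\Big)^2+(U^{\rm T}V_i)^2\Big]+2|H_{ij}|. \tag{8}$$

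**Step 3.** The first term in (8) is negligible by Lemma 1.

The second is the variance of a sum of independent centered terms, and $E[\psi_l^2\mid w,S,\text{features}]\le C\nu^{-2}e^{-|u_l|/\nu}$. If $\chi_l\ne1$, then either $|u_l|\ge\rho/2\ge L^5\nu/2$ or $|u_l-v_l|\ge\rho/2$. Given $w$, the variable $u_l-v_l$ is centered Gaussian with standard deviation at most $2r_t\le2\rho/L^3$. Hence the second term is negligible too.

The third term is at most $Ck/\rho$, because $X_j$ is independent of the $v_l$, whose densities are at most 1.

For the fourth term, put $\Lambda_i=I\{\|X^\dagger\|^2\le4/k\}\,X^\dagger\operatorname{diag}(\chi_l^2)X^{\dagger\rm T}$. Restoring the indices of $U$, we have
$$\sum_{j\in J_{t'}}(U_{ij}^{\rm T}V_i)^2\le16k\,V_i^{\rm T}\Lambda_iV_i .$$
Given $(w,S,\mathcal D_1)$, the $\Lambda_i$ are independent and have norm at most $4/k$. Averaging over $z_l$ bounds $\chi_l^2$ by $4\rho$. The law of $X^\dagger X^{\dagger\rm T}$ is rotation invariant on the range of $P$, and its trace is at most 4 on the indicated event. Therefore $E[\Lambda_i\mid w,S,\mathcal D_1]\preceq(4\rho/k)I$.

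By the matrix Chernoff inequality, $\|\sum_i\Lambda_i\|\le30m\rho/k$, except with conditional probability $de^{-m\rho}\le de^{-L^3}$. Moreover,
$$\sum_iV_i^{\rm T}\Lambda_iV_i\le2\Big\|\sum_i\Lambda_i\Big\|\,\|V\|^2+\frac8k\sum_i\|g_{i,A}^{t-1}\|^2 .$$
The exceptional event contributes a negligible amount. Indeed, $\nabla_A\log f$ is a function of $w$ with second moment $\pi^2d/\tau_{t-1}^2$, and $E\|s_A^{t-1}\|^4\le q^C$ by Jensen's inequality and Lemma 1. By (4) and the induction hypothesis, both $E\|V\|^2$ and $\sum_iE\|g_{i,A}^{t-1}\|^2$ are at most $Cd/\tau_{t-1}^2$. It follows that
$$\frac1d\sum_{i,j}E(U_{ij}^{\rm T}V_i)^2\le\frac{Cm\rho}{\tau_{t-1}^2}=\frac{Cmd}{\rho}.$$

**Step 4.** Combine (4), (5), (8) and Proposition 4 below. Using (3), we get
$$\tau_t^2I_j^t\le C\left[\frac{mr_t^2}{r_{t-1}}+L^4m^2r_t^2\left(\sqrt{\frac b{k\nu}}+\frac{r_t^2}{r_{t-1}^2}\right)\right]\le C\left[L^{-3}+\frac M{L^2}\cdot\frac{L^{3/2}}M+L^{-2}\right].$$
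The constant does not depend on $t$, so the right side is at most 1 for large $q$. □

It remains to bound $H_{ij}$. This is the only place where the bit budget enters.

**Proposition 4.** *In the preceding proof, if $I_j^{t-1}\le\tau_{t-1}^{-2}$, then*
$$|H_{ij}|\le\frac{CL^2k}{\nu}\left(\sqrt{\frac b{k\nu}}+\frac{r_t^2}{r_{t-1}^2}\right).$$

**Proof of Proposition 4.** For any $Y$ and any $W\in[0,1]$, Hölder's inequality gives
$$E[|Y|W]\le|Y|_L(EW)^{1-1/L}\le e\,|Y|_L\,(EW+1/q). \tag{9}$$

**Step 1.** By (7) and Lemma 1,
$$|\Gamma_l|\le C\nu^{-2}E\big[\Xi\kappa_l(1+\tau_1|Z-G|)\mid\mathcal F\big].$$
Put $Y=\sqrt{k\nu}\,\|\Gamma\|+\Xi\|\Gamma\|_1$. Since $\sum_l\kappa_l^2\le K$, the inequalities of Jensen and Hölder give $|Y|_L\le CL^2k/\nu$.

Let $\zeta=(\chi\circ\Gamma)^{\rm T}X_j/\|\chi\circ\Gamma\|$, with $0/0=0$. The quantity $|(\chi\circ\Gamma)^{\rm T}X_j|$ is at most $\|\Gamma\||\zeta|$ and at most $\Xi\|\Gamma\|_1$. Hence (9) gives
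$$|H_{ij}|\le\frac{CL^2k}\nu\Big(E\min\big\{1,|\zeta|/\sqrt{k\nu}\big\}+\frac1q\Big). \tag{10}$$

**Step 2.** Define
$$\iota=\log\frac{\varrho}{\int\varrho\,\gamma(dX_j)},\qquad W=\min\big\{1,\sqrt{\iota_+/(k\nu)}\big\}.$$
These are functions of $(S,\Pi_{t-1},\mathcal D_i)$ and do not involve $w$.

Let $P^\circ$ be the law obtained by replacing $w_j$ with 0 when generating the labels of worker $i$ only. Given $\mathcal F$, the column $X_j$ has law $e^\iota\gamma$ under $P^\circ$. Write its true conditional law as $e^{\iota+\delta}\gamma$. The chain rule for relative entropy, Taylor's formula and $E[Z\mid w,S]=0$ give
$$E\delta\le E\sum_l\log\frac{\Phi(y_lu_l/\nu)}{\Phi(y_lu_l^0/\nu)}\le\frac{C\tau_1^2}{\nu^2}E[\Xi^2K]\le1 .$$
Also $E\delta_-\le Ee^{-\delta}\le1$, so $E\delta_+\le2$.

The vector $\chi\circ\Gamma$ is $\mathcal F$-measurable, so $Ee^{\zeta^2/4-\iota-\delta}\le\sqrt2$. Since $\zeta^2/4\le\iota_++\delta_++e^{\zeta^2/4-\iota-\delta}$, we conclude that
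$$E\min\big\{1,|\zeta|/\sqrt{k\nu}\big\}\le2EW+C/\sqrt{k\nu}. \tag{11}$$

**Step 3.** Let $F(w,S)=E[W\mid w,S]$. We first bound $F$ at $w_j=0$, by a hidden-coordinate argument of the kind used in [13,14].

Condition on the other coefficients and their positions. The law of the data and replies then does not depend on $S(j)$, which is uniform over at least $p-q$ unused columns. For each value of $S(j)$, the mean of $\iota$ is the mutual information between that column of worker $i$ and $\Pi'$, given $(y,z,X_{J\setminus\{j\}})$.

These columns are independent of each other, of the conditioning variables, and of the other machines' data. Given the other machines' data, $\Pi'$ takes at most $2^B$ values. The mutual informations therefore sum to at most $B\log2$. Using $E\iota_-\le1$, we obtain $E\iota_+\le1+B/(p-q)\le2b$ at $w_j=0$. Thus
$$E\big[F|_{w_j=0}\big]\le\sqrt{2b/(k\nu)}. \tag{12}$$

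**Step 4.** The score of $(\Pi_{t-1},\mathcal D_i)$ for $w_j$ is $Z_{1j}+Z_{ij}+(s_j^{t-1}-g_{ij}^{t-1})$. Let $\mathcal I(w,S)=E[(s_j^{t-1})^2\mid w,S]$. Apply (9) and Lemma 1 to the first two summands, and the Cauchy–Schwarz inequality and (4) to the third. This gives
$$\Big|\frac{\partial F}{\partial w_j}\Big|\le\frac{2e}{\tau_1}\Big(F+\frac1q\Big)+\sqrt{F\,\mathcal I}.$$
Since $|w_j|\le\tau_t\le\tau_1$, Gronwall's inequality for $\sqrt{F+1/q}$ yields
$$F\le C\Big(F|_{w_j=0}+\frac1q+\tau_t\Big|\int_0^{w_j}\mathcal I\Big|\Big),$$
where the integral is over the $j$th coordinate. The prior density is nonincreasing in $|w_j|$, so Fubini's theorem gives $E|\int_0^{w_j}\mathcal I|\le\tau_tI_j^{t-1}$. By (12),
$$EW\le C\big(\sqrt{b/(k\nu)}+\tau_t^2/\tau_{t-1}^2\big).$$
Substituting into (11) and (10) completes the proof. □

## 4. The Number of Communication Rounds

### 4.1. Many Machines

Theorem 2 shows no loss from distributing the data once $m\ge q$. Some restriction of this kind is necessary, because with many machines each worker soon holds so few samples near the boundary that it can send them all. The idea of discarding samples whose side of the boundary is already known appears in [23].

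**Theorem 3.** *Assume (A1) and (A2) with $\sigma=0$. If $m^{1-2^{-T}}\ge q\log p$ and $B\ge Cp(T+\log N)\log(Np)$, then $\mathcal R_{T+1}(B,0)\le C\Delta$.*

**Proof of Theorem 3.** Let $\mu=m^{2^{-T}}$, so that $\mu\Delta\le1/n$. After $T$ rounds, Algorithm 1 gives a vector $u$ with $\|u-\theta\|\le C\mu\Delta$, except with probability $2N^{-3}$.

In the last round, each worker sends the samples in its third part that satisfy $|\mathbf x^{\rm T}u|\le C_2\sqrt{\log N}/n$. It includes their labels and indices, and rounds the features to precision $(Np)^{-5}$. The master then performs a run of length $T'=\lceil\log_2\log_2(4\mu)\rceil$ on the third parts, starting from $u$ and treating unsent samples as correctly classified.

Each iterate is independent of the next fold. If that iterate has error at most $C/n$ and $C_2$ is large, a given sample in the fold is both unsent and misclassified with probability at most $N^{-5}$. Rounding changes its predicted sign with probability at most $N^{-5}$. Outside these events, Proposition 1 applies. Since $2^{T'}\sqrt\mu\le C\mu$, the bound (1) inductively keeps every iterate within $C/n$ of $\theta$. It also gives final error $C\Delta$, with total failure probability $O(N^{-3})$.

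The number of samples sent by a worker is binomial with mean $O(\sqrt{\log N})$. Capping this number at $C\log N$ and truncating features at $\pm Np$ alters the protocol with probability $O(N^{-3})$ and meets the bit budget. □

### 4.2. Polynomial Growth

Let $T^*$ be the least $T$ with $\mathcal R_T(B,\sigma)\le C_*(\sqrt{\sigma\Delta}+\Delta)$, where $C_*$ is a sufficiently large absolute constant.

**Corollary 1.** *Assume (A1) and (A2), and fix $\gamma>0$ and $K_0\ge3$. Let $q\to\infty$ with $m=\lceil q^\gamma\rceil$, $\max\{p,N\}\le q^{K_0}$ and $p\log^3q\le B\le p\log^{K_0}q$.*

*(i) If $\sigma=0$ and $\gamma<1$, then $T^*=(1+o(1))\log_2\log m$.*

*(ii) If $\sigma=0$ and $\gamma>1$, then $T^*\le2+\log_2(\gamma/(\gamma-1))$ for large $q$.*

*(iii) If $\gamma<1/3$ and $\sigma=m^aq/N$ for a fixed $a\in(0,1]$, then for every fixed $T$,*
$$\frac{\mathcal R_T(B,\sigma)}{\sqrt{\sigma\Delta}+\Delta}=m^{(2^{-T}-a/2)_++o(1)}.$$
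*The centralized rate is attained up to logarithmic factors if and only if $T\ge\log_2(2/a)$.*

**Proof of Corollary 1.** In (i), Theorem 1 gives $T^*\le\lceil\log_2\log_2m\rceil$. In the other direction, $M=q^{\min\{\gamma,(1-\gamma)/2\}+o(1)}$, and Theorem 2 forces $M^{2^{-T^*}}\le\log^7q$. Therefore
$$T^*\ge\log_2\log m-\log_2\log\log m-O(1).$$
For (ii), apply Theorem 3 with the least $T$ such that $\gamma(1-2^{-T})>1$. In (iii), $M=m$ for large $q$, and the claim follows from Theorems 1 and 2. □

## 5. Conclusions

For sparse Gaussian probit classification under (A2), with $m^3(1+B/p)\le q$ and enough bits for one gradient per round, we found the minimax error after every number of rounds, up to logarithmic factors. One round suffices when $\sigma\ge q/n$. As the noise decreases, more rounds become necessary for every protocol. In the polynomial regime of Corollary 1, separable data need $(1+o(1))\log_2\log m$ rounds when there are polynomially fewer machines than relevant variables, and a bounded number when there are polynomially more.

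The lower bound applies to any larger model that contains (A1), whereas the upper bounds use the known Gaussian design. We have not determined the exact logarithmic factors, or the fixed-round error when $m$ exceeds $q^{1/3}$.
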